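# SHARP ESTIMATION OF THE LÉVY DENSITY OF AN INTEGRATED JUMP DIFFUSION: POSITION VERSUS VELOCITY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump diffusion $V$ can be sampled directly or through its integral $X$. We ask which of the two samples, of the same size $n$ and step $\Delta$, says more about the law of the jumps. For a known linear drift, a constant diffusion coefficient and additive compound Poisson jumps, we compute both minimax $L^2$-risks for the Lévy density, with exact constants. The density belongs to a Sobolev ball of regularity $s$ and is estimated on a compact interval away from the origin.

Let $\Delta\to0$ and $n\Delta^{s+3/2}=\Delta^{-p+o(1)}$ with $p>0$. The integrated sample is strictly worse for $p<(3+\sqrt3)/4$ and strictly better for $p>(3+\sqrt3)/4$, and its risk has a phase transition at $p=(3+\sqrt3)/6$. We also treat a fixed step. For $s<1$ and $p<5/2-s$, the risk of the integrated sample is unchanged by an unknown elastic Lipschitz drift, provided that the diffusion coefficient is known and the jumps have enough moments.

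**Mathematics Subject Classification.** 62M09, 62G07, 62C20.

**Keywords and phrases:** Integrated jump diffusion, Lévy density, deconvolution, exact minimax constant, phase transition.

## 1. Introduction

We study the position $X$ and the velocity $V$ of a particle, given by

$$dX_t=V_t\,dt,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma\,dW_t+dL_t. \tag{1.1}$$

Here $W$ is a Brownian motion and $L$ is an independent centered compound Poisson process with Lévy density $f$. We want to estimate $f$ either from the positions $(X_{k\Delta})_{0\le k\le n}$ or from the velocities $(V_{k\Delta})_{0\le k\le n}$, and to decide which sample is preferable.

Positions are usually regarded as a substitute for velocities. Comte *et al.* [4] for diffusions, and Funke and Schmisser [6] for jump diffusions, replace $V$ by its local means and recover the usual rate for the drift at high frequency. Gloter and Gobet [7] prove that both samples carry the same asymptotic information on a volatility parameter. Jumps appear to suffer from integration, because a local mean splits each of them between two increments; see Mykland and Zhang [12].

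We find that two effects compete. From velocities, a jump is measured at high frequency with a Gaussian error of variance $\sigma^2\Delta$ (*cf.* Clément *et al.* [3]). From positions, the relevant variance is $(1+1/\sqrt3)\sigma^2\Delta$ for a typical jump. It is only $\sigma^2\Delta/\sqrt3$ for a jump next to a sampling time, but such jumps form a fraction of about $\sqrt\Delta$ of the total. Theorem 4.1 determines the outcome for a known linear drift. As the time horizon grows, the rare jumps take over from the typical ones, and later the order of the two experiments reverses.

For direct observations, estimation of the Lévy measure through the empirical characteristic function is studied by Neumann and Reiß [13], Gugushvili [8] and Steffen [15]. The closest work for averaged observations that we know of is Belomestny *et al.* [1]. It treats Lévy-driven moving averages through their one-dimensional marginal and obtains logarithmic upper bounds. We need the joint law of neighbouring observations, and we are not aware of an earlier minimax lower bound for the Lévy density from integrated data.

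Two known ideas enter the proofs. Exact constants in Gaussian deconvolution are governed by the bias, as shown by Efromovich [5] and by Butucea and Tsybakov [2]. Correlated noise can be reduced at an isolated coordinate by using its neighbours, as exploited by Hall and Jin [9] in signal detection.

**Remark 1.1.** Model (1.1) is that of [6] with constant noise coefficients and finite jump activity. We do not treat state-dependent noise coefficients or infinite activity.

## 2. Assumptions

We write $T=n\Delta$ and $\hat g(u)=\int e^{iuz}g(z)\,dz$. We fix a nondegenerate compact interval $K\subset(0,\infty)$ and denote the norm of $L^2(K)$ by $\|\cdot\|_K$. Negative intervals follow by symmetry.

**A1.** i) $0<\sigma\le\sigma_0$.

ii) For some $s,R,A>0$ and an even integer $r\ge4$, the density $f$ belongs to

$$\mathcal C=\Big\{f\ge0:\ \int(1+z^r)f(z)\,dz\le A,\quad \frac1{2\pi}\int|u|^{2s}|\hat f(u)|^2du\le R\Big\}.$$

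iii) $V_0$ is independent of $(W,L)$ and has a fixed law with $\mathbb EV_0^r<\infty$.

**A2.** $b(v)=-av$ with a known $a\ge0$.

The step satisfies one of the following two conditions.

**A3.** $\Delta\to0$ and $n\Delta^{s+3/2}=\Delta^{-p+o(1)}$ for some $p\in(0,\infty)$.

**A4.** $\Delta$ is bounded and $\Delta=n^{-o(1)}$. This includes a fixed step.

We call the intervals $[k\Delta,(k+1)\Delta]$ *cells*. Set $\tau=a\Delta$ and $w(u)=(e^{\tau u}-1)/(e^\tau-1)$; all formulas extend to $\tau=0$ by continuity. For $0\le u\le1$, let

$$\psi_k((k-1+u)\Delta)=w(u),\qquad \psi_k((k+u)\Delta)=1-w(u),\qquad \psi_k^V((k+u)\Delta)=e^{-\tau(1-u)},$$

these functions being zero elsewhere. Finally, put

$$\kappa=\Big(\coth^2\frac\tau2-\frac2\tau\coth\frac\tau2\Big)^{1/2},\qquad \kappa_V=\frac{1-e^{-2\tau}}{2\tau},\qquad q=\frac{1-\kappa}{1+\kappa}.$$

Part a) of the next proposition is, for $a=0$, Proposition 2.3 b) of [6]. For $a=0$, part c) is classical in spline theory [14].

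**Proposition 2.1.** *Let $Z=\sigma W+L$ and $\bar V_k=(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$. Under A1 and A2:*

*a) We have*
$$Y_k:=\frac{\tau(\bar V_k-e^{-\tau}\bar V_{k-1})}{1-e^{-\tau}}=\int\psi_k\,dZ,\qquad Y_k^V:=V_{(k+1)\Delta}-e^{-\tau}V_{k\Delta}=\int\psi^V_k\,dZ.$$
*The positions are a function of $V_0$ and $(\int_0^T\psi_k\,dZ)_{0\le k<n}$.*

*b) As $\tau$ runs through $[0,\infty)$, $\kappa$ increases from $1/\sqrt3$ to $1$, and $\kappa_V=\|\psi_k^V\|_2^2/\Delta$ decreases from $1$ to $0$.*

*c) The functions $\Theta_k=\sum_{j\in\mathbb Z}(-q)^{|j-k|}\psi_j$ satisfy $\langle\Theta_k,\psi_j\rangle=\Delta\kappa\,\mathbb 1_{j=k}$.*

Fix an integer $J\ge2$. For positions, we use the windows $\mathbf Y_k=(Y_{k+j})_{|j|\le J}$, $J<k<n-J$, and set $\boldsymbol\psi=(\psi_j)_{|j|\le J}$. For velocities, we set $\mathbf Y_k=Y_k^V$ and $\boldsymbol\psi=\psi_0^V$. In both cases $(\mathbf Y_k)$ is stationary and $(2J+2)$-dependent, and

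$$\mathbf Y_k\overset{\mathcal D}=\mathbf B+\mathbf N-\mu .$$

The vector $\mathbf B$ is centered Gaussian with $\operatorname{Var}(\theta\cdot\mathbf B)=\sigma^2Q(\theta)$, where $Q(\theta)=\|\theta\cdot\boldsymbol\psi\|_2^2$. The independent vector $\mathbf N$ is compound Poisson with mean $\mu$. Its Lévy measure $\Lambda$ is the image of $dt\,f(z)dz$ under $(t,z)\mapsto z\boldsymbol\psi(t)$, $t\in\operatorname{supp}\boldsymbol\psi$, and has mass $|\Lambda|=O(\Delta)$.

For positions, $\Lambda$ lives on planar sheets. Let $(e_j)$ be the canonical basis, and let $\rho$ be the density of $w(u)$ for uniform $u$. It is smooth and bounded away from zero on $[0,1]$, uniformly for bounded $\tau$. The two sheets that meet along the positive $e_0$-axis, with the densities of $\Lambda$ in the coordinates $0<z'<z$, are

$$\begin{aligned}(z-z')e_0+z'e_1&:\quad \Delta f(z)\rho(z'/z)/z,\\ (z-z')e_0+z'e_{-1}&:\quad\Delta f(z)\rho(1-z'/z)/z.\end{aligned} \tag{2.1}$$

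Their common edge corresponds to jumps at a sampling time.

## 3. Test functions

Let $U=U_n$ be a cut-off frequency with $\Delta U^2\asymp\log n$. Under A3 we have $U=\Delta^{-1/2}n^{o(1)}$. Under A4, both $U$ and $1/\Delta$ are $n^{o(1)}$. In both cases $U\to\infty$ and $1/\Delta\le U^2$ eventually.

Fix $\varepsilon\in(0,1/4)$. Constants in $\lesssim$ and $O(\cdot)$ are uniform in $n$, $f$, $\sigma$ and $x\in K$, and $O(U^{-\infty})$ means $O(U^{-M})$ for every $M$. We write $a_n\lessapprox b_n$ if $a_n\le n^\eta b_n$ eventually, where $\eta>0$ can be made arbitrarily small by taking first $J$ large and then $\varepsilon$ small.

Let $m:\mathbb R\to[0,1]$ be smooth, even, supported in $[-1,1]$ and equal to $1$ on $[-1+\varepsilon,1-\varepsilon]$. Denote by $P_m$ the Fourier multiplier $m(u/U)$. Then

$$\|P_mf-f\|_2^2\le R\,((1-\varepsilon)U)^{-2s}. \tag{3.1}$$

We look for band-limited functions $H_x$ such that $\int H_x\,d\Lambda$ is close to $P_mf(x)$.

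Let $\chi$ be an even Schwartz function with $\chi(0)=1$, such that $\hat\chi$ is nonnegative, supported in $[-\varepsilon,\varepsilon]$ and equal to a positive constant near $0$. Put

$$h_{\zeta,\theta}(y)=\zeta(\theta\cdot y)\prod_{j\ne0}\chi(y_j),\qquad \theta_j^g=(-q)^{|j|},\qquad \theta^c_j=\frac{(-q)^{|j|}+(-q)^{|j-1|}}{1-q}.$$

**Jumps inside a cell.** Let $e(w)=(1-w)e_0+we_1$, and let $\beta$ be a smooth probability density supported in $[1/3,2/3]$. For $m_0=m$ or $m_0=m(2\cdot)$, set

$$H^c_x[m_0](y)=\frac{U^2x}{\Delta\hat\chi(0)}\int h_{\zeta,\theta^c}\big(U(y-xe(w))\big)\frac{\beta(w)}{\rho(w)}\,dw,\qquad\hat\zeta=m_0 .$$

**Jumps next to the grid.** For $|\omega|>\varepsilon$,

$$\Xi(\omega):=\int_0^\infty e^{i(1+q)\omega t}\chi(t)\,dt=\frac i{2\pi}\int\frac{\hat\chi(\xi)\,d\xi}{(1+q)\omega-\xi}\ne0 .$$

As $m_1=m-m(2\cdot)$ vanishes on $[-1/4,1/4]$, we may set

$$H_x^g(y)=\frac{U^2x}{\Delta(\rho(0)+\rho(1))}\,h_{\zeta,\theta^g}\big(U(y-xe_0)\big),\qquad\hat\zeta=m_1/\Xi .$$

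**Velocities.** Let $h_x(z)=U\zeta(U(z-x))$ with $\hat\zeta=m$, and let $\mathcal D=z\partial_z$. If $a=0$, set $H_x^V=h_x/\Delta$. Otherwise, set

$$H_x^V=\frac1\Delta\sum_{0\le i<M_0}c_i(\tau\mathcal D)^ih_x\ \text{ under A3},\qquad H_x^V(z)=a\sum_{0\le j<j_n}(\mathcal Dh_x)(ze^{-\tau j})\ \text{ under A4}.$$

Here $\sum_ic_it^i=t/(1-e^{-t})$, $M_0>s+2$ is an integer, and $j_n=\lceil(s+2)\tau^{-1}\log U\rceil$.

We use three families, each with a variance factor $\kappa'$ and a size $C_n$:

| family | $H_x$ | $\kappa'$ | $C_n$ |
|---|---|---|---|
| cell | $H^c_x[m]$ | $1+\kappa$ | $U/\Delta$ |
| grid | $H^g_x+H^c_x[m(2\cdot)]$ | $\kappa$ | $U^2/\Delta$ |
| velocity | $H^V_x$ | $\kappa_V$ | $U/\Delta$ |

Write $H_x(y)=\int e^{i\theta\cdot y}\check H_x(\theta)\,d\theta$. Let $\mathcal E=\{\theta:\sigma_0^2Q(\theta)\le\ell\}$ be the smallest ellipsoid of this form that contains the supports of all $\check H_x$. Define $G_x$ by $\check G_x=\check H_xe^{\sigma^2Q/2}$, so that $\mathbb EG_x(y+\mathbf B)=H_x(y)$.

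**Lemma 3.1.** *Under A1, A2 and either A3 or A4, each family satisfies:*

*a) $e^\ell\lessapprox\exp(\sigma_0^2\kappa'\Delta U^2)$.*

*b) $\|\int H_\cdot\,d\Lambda-P_mf\|_K=O(U^{-s-1})$. At the origin, $H_x$ and its first two derivatives are $O(U^{-\infty})$.*

*c) $\|\check H_x\|_1\lessapprox C_n$. If $\mathbf N'$ is an independent copy of $\mathbf N$, then $\int_K\mathbb E\,G_x(\mathbf B+\mathbf N+\mathbf N')^2dx\lessapprox C_ne^\ell$.*

## 4. Estimation of the Lévy density

Let $\Phi_n$ be the empirical characteristic function of the $\mathbf Y_k$. If it has no zero on $\mathcal E$, we take its continuous logarithm vanishing at $0$ and set

$$\tilde f(x)=\int\check H_x(\theta)\log\Phi_n(\theta)\,d\theta. \tag{4.1}$$

Otherwise we set $\tilde f=0$. The estimator $f_n$ is the projection of $\tilde f$ on the ball $\{\|g\|_K^2\le A^2+R\}$, which contains $\mathcal C$. It uses $\sigma_0$ but not $\sigma$.

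Up to the factors ignored by $\lessapprox$, the ratio of its variance to $U^{-2s}$ is at most

$$\Pi(U)=n^{-1}U^{2s}C_n\exp(\sigma_0^2\kappa'\Delta U^2).$$

We denote this quantity by $\Pi_c$, $\Pi_g$ and $\Pi_V$ for the three families. For positions, we use the cell family if $\Pi_c\le\Pi_g$, and the grid family otherwise.

Let $\mathcal R_n^X$ and $\mathcal R_n^V$ be the minimax risks

$$\inf_{f_n}\ \sup_{f\in\mathcal C,\ \sigma\le\sigma_0}\mathbb E\|f_n-f\|_K^2,$$

the infimum running over all estimators based on the positions and on the velocities, respectively.

**Theorem 4.1.** *Under A1, A2 and A3,*

$$\mathcal R_n^V\sim R\Big(\frac{\sigma_0^2\Delta}{p\log(1/\Delta)}\Big)^s,\qquad\mathcal R_n^X\sim R\Big(\frac{\sigma_0^2\Delta}{p^*\log(1/\Delta)}\Big)^s,$$

*where*

$$p^*=\max\Big\{\frac p{1+1/\sqrt3},\ \sqrt3\Big(p-\frac12\Big)\Big\}.$$

When the step is fixed or decreases slowly, the rarity of the jumps next to the grid no longer matters.

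**Theorem 4.2.** *Under A1, A2 and A4,*

$$\mathcal R_n^V\sim R\Big(\frac{\sigma_0^2\Delta\,\kappa_V}{\log n}\Big)^s,\qquad\mathcal R_n^X\sim R\Big(\frac{\sigma_0^2\Delta\,\kappa}{\log n}\Big)^s.$$

We finally allow an unknown drift that is Lipschitz and elastic, as in [6]. For $B\ge1$, let $\mathcal B$ be the set of $B$-Lipschitz functions $b$ with $vb(v)\le B-v^2/B$ for all $v$.

**Theorem 4.3.** *Assume A1 and A3 with $s<1$ and $r\ge40/(1-s)$. Let $\sigma=\sigma_0$ be known, and define the minimax risks with a supremum over $(f,b)\in\mathcal C\times\mathcal B$. The formula of Theorem 4.1 for $\mathcal R_n^X$ holds if $p<5/2-s$, and the one for $\mathcal R_n^V$ holds if $p<2-s$. Both are asymptotic lower bounds for every $p>0$.*

## 5. Comparison of the two samples

In the setting of Theorem 4.1, the ratio $\mathcal R_n^X/\mathcal R_n^V$ tends to $(p/p^*)^s$. With $p_0=(3+\sqrt3)/6\approx0.789$ and $p_1=(3+\sqrt3)/4\approx1.183$, there are three ranges.

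| range | jumps that set the resolution | $p/p^*$ | better sample |
|---|---|---|---|
| $p<p_0$ | inside the cells | $1+1/\sqrt3$ | velocities |
| $p_0<p<p_1$ | next to the grid | decreasing to $1$ | velocities |
| $p>p_1$ | next to the grid | decreasing to $1/\sqrt3$ | positions |

Both orderings also occur with the unknown drift of Theorem 4.3: velocities are better for $p\le1$, and positions are better for $p_1<p<5/2-s$.

For a fixed step, Theorem 4.2 and Proposition 2.1 b) give a second reversal. Positions are asymptotically strictly better if and only if $a\Delta<\tau^*$, where $\tau^*\approx0.596$ is the unique solution of $\kappa=\kappa_V$. For $a=0$, the risk from $n$ positions is equivalent to that from $\lceil n^{\sqrt3}\rceil$ velocities.

## 6. Proofs

We use Mecke's formula [10, Thm. 4.1]. For a Poisson process $\mathcal P$ with intensity $\lambda$ and a nonnegative or integrable $\Psi$, it states that $\mathbb E\sum_{y\in\mathcal P}\Psi(y,\mathcal P)=\int\mathbb E\Psi(y,\mathcal P+\delta_y)\,\lambda(dy)$.

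Define $U_*$ so that the asserted risk is $RU_*^{-2s}$. Let $\Pi=\min(\Pi_c,\Pi_g)$ for positions and $\Pi=\Pi_V$ for velocities. Under A3, if $\sigma_0^2\Delta U^2=t\log(1/\Delta)$, then

$$\Pi_V=\Delta^{p-t+o(1)},\qquad\Pi_c=\Delta^{p-(1+1/\sqrt3)t+o(1)},\qquad\Pi_g=\Delta^{p-1/2-t/\sqrt3+o(1)}.$$

Under A4, each of them equals $n^{-1+o(1)}\exp(\sigma_0^2\kappa'\Delta U^2)$. Hence, for every fixed positive $c\neq1$, there is $\eta_c>0$ such that eventually

$$\Pi(cU_*)\le n^{-\eta_c}\ \text{ if }c<1,\qquad\Pi(cU_*)\ge n^{\eta_c}\ \text{ if }c>1. \tag{6.1}$$

### 6.1. Proof of Proposition 2.1

Variation of constants gives the formula for $Y_k^V$. After integration over a cell, it also gives

$$\frac{\tau\bar V_k}{1-e^{-\tau}}=V_{k\Delta}+\int_{k\Delta}^{(k+1)\Delta}\psi_k\,dZ.$$

Since $e^{-\tau(1-u)}-e^{-\tau}(1-w(u))=w(u)$, statement a) follows.

For b), we have $\kappa_V=\int_0^1e^{-2\tau u}du$ and

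$$\kappa^2=\int_0^1(2w-1)^2du=\frac{\cosh\tau+1-2\tau^{-1}\sinh\tau}{\cosh\tau-1}.$$

This is the mean of the increasing sequence $(2k-1)/(2k+1)$, $k\ge1$, with weights $\tau^{2k}/(2k)!$. It therefore increases from $1/3$ to $1$.

For c), put $\gamma=\int_0^1w(1-w)\,du=(1-\kappa^2)/4$. Then $\langle\psi_j,\psi_j\rangle=\Delta(1-2\gamma)$ and $\langle\psi_j,\psi_{j+1}\rangle=\Delta\gamma$. The claim reduces to $\gamma(1+q)^2=q$ and $1-2\gamma(1+q)=\kappa$, which hold by the definition of $q$. ∎

### 6.2. Proof of Lemma 3.1

**a)** Proposition 2.1 gives $q<1/3$ and $\langle\Theta_j,\Theta_k\rangle=\Delta\kappa(-q)^{|j-k|}$. Thus, as $J\to\infty$ and uniformly in $\tau$,

$$Q(\theta^g)/\Delta\to\kappa,\qquad Q(\theta^c)/\Delta\to2\kappa/(1-q)=1+\kappa.$$

The spectrum of $h_{\zeta,\theta}(U\cdot)$ lies in $\{U(\omega\theta+\xi):\omega\in\operatorname{supp}\hat\zeta,\ |\xi|_\infty\le\varepsilon\}$. This proves a) for positions, the term $H^c_x[m(2\cdot)]$ being covered by $(1+\kappa)/4\le\kappa$. The spectrum of $H_x^V$ lies in $[-U,U]$.

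**b)** The assertion at the origin follows from Schwartz decay, since $0\notin K$ and $j_n\lesssim U^3$. We next note that, if $\hat\zeta$ is bounded and vanishes on $[-1/4,1/4]$, then

$$\Big\|\int U\zeta(U(z-\cdot))f(z)\,dz\Big\|_2\lesssim U^{-s}. \tag{6.2}$$

*Cell functions.* Up to $O(U^{-\infty})$, only a small fixed neighbourhood of $xe(w)$ contributes. It meets only the first sheet in (2.1), on which

$$h_{\zeta,\theta^c}\big(U(y-xe(w))\big)=\zeta(U(z-x))\,\chi(U(z'-xw)).$$

All moments of $\chi$ of positive order vanish. Integrating in $z'$ therefore gives, up to $O(U^{-\infty})$, the $\beta$-average over $w$ of

$$\int_{z\text{ near }x}U\zeta(U(z-x))\,\frac{x\rho(xw/z)}{z\rho(w)}\,f(z)\,dz.$$

We expand the fraction at $z=x$ to a high order and extend the integrals to $\mathbb R$. The errors are $O(U^{-s-1})$ because $\|f\|_1\le A$. The constant term gives $P_{m_0}f$. The term of order $i\ge1$ has kernel $U^{-i}t^i\zeta(t)$, whose transform vanishes on $[-1/4,1/4]$. By (6.2), it is $O(U^{-s-i})$ in $L^2(K)$.

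*Grid function.* Now both sheets in (2.1) contribute, and on each of them

$$h_{\zeta,\theta^g}\big(U(y-xe_0)\big)=\zeta\big(U(z-x)-(1+q)Uz'\big)\chi(Uz').$$

We expand $(\rho(z'/z)+\rho(1-z'/z))/z$ at $(x,0)$ in the same way. The monomial $(z-x)^iz'^j$ yields the kernel

$$U^{-i-j}\,t^i\int_0^\infty\zeta(t-(1+q)t')\chi(t')\,t'^j\,dt'.$$

For $i=j=0$ its transform is $\hat\zeta\,\Xi=m_1$, which gives $P_{m_1}f$. The other transforms are supported in $\operatorname{supp}m_1$, so (6.2) applies to them.

*Velocities.* Here $\int H\,d\Lambda=\Delta\int f(z)\int_0^1H(ze^{-\tau u})\,du\,dz$, and the case $a=0$ is immediate. Under A3, Taylor's formula in $\tau u$ and $\|\mathcal D^ih_x\|_\infty\lesssim U^{i+1}$ give $P_mf(x)+O(U(\tau U)^{M_0})$, where $\tau U=U^{-1+o(1)}$. Under A4, the sum telescopes to

$$P_mf(x)-\int f(z)h_x(ze^{-\tau j_n})\,dz.$$

The last integral is $O(U^{-s-1})$, by the decay of $h_x$ and the bound $\int_{|z|>xU^{s+2}/2}f\lesssim U^{-s-2}$.

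**c)** Under A4 it suffices to note that $\|\check H_x\|_1=n^{o(1)}$ and $|G_x|\le e^{\ell/2}\|\check H_x\|_1$. Assume A3. The bound on $\|\check H_x\|_1$ follows by scaling for $H^g$ and $H^V$. For $H^c$, the integral over $w$ contributes a factor $O((1+|\theta_1-\theta_0|)^{-2})$, which saves one power of $U$.

For a large fixed $M$, we attach to $H^g$, $H^c$ and $H^V$ the envelopes $\mathcal H_x(y)$ given by

$$\frac{U^2}\Delta(1+U|y-xe_0|)^{-M},\quad\frac{U^2}\Delta\int(1+U|y-xe(w)|)^{-M}\beta(w)\,dw,\quad\frac U\Delta(1+U|y-x|)^{-M}.$$

The grid family gets the sum of the first two. On the rescaled spectrum, each derivative of $e^{\sigma^2U^2Q/2}$ is at most $n^{o(1)}e^{\ell/2}$. Integration by parts gives

$$|H_x|+U^{-1}|\nabla H_x|\lesssim\mathcal H_x,\qquad|G_x|+U^{-1}|\nabla G_x|\lessapprox e^{\ell/2}\mathcal H_x. \tag{6.3}$$

Moreover,

$$\mathcal H_x(y+y')\le(1+U|y'|)^M\mathcal H_x(y), \tag{6.4}$$

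and every moment of $U|\mathbf B|$ is $n^{o(1)}$. It remains to prove, for $\mathbf N''=\mathbf N$ or $\mathbf N''=\mathbf N+\mathbf N'$, that

$$\int_K\mathbb E\,\mathcal H_x(\mathbf N'')^2dx\lesssim C_n. \tag{6.5}$$

The event of no jump contributes a negligible amount, since $0\notin K$. The cell envelope is $O(U\Delta^{-1}(1+U|y_0+y_1-x|)^{-M/2})$. For it and for the velocity envelope, we thus have $\int_K\mathcal H_x^2dx\lesssim U/\Delta^2$, while a jump has probability $O(\Delta)$. For the envelope of $H^g$,

$$\int_K\mathcal H_x(y)^2dx\lesssim U^3\Delta^{-2}\big(1+U\operatorname{dist}(y,Ke_0)\big)^{-M}.$$

By (2.1), the last factor has $\Lambda$-integral $O(\Delta/U)$. Two or more jumps have probability $O(\Delta^2)=O(\Delta/U)$. This proves (6.5). ∎

### 6.3. Proof of the upper bounds in Theorems 4.1 and 4.2

Take $U=cU_*$ with $c<1$. By (6.1) and Lemma 3.1 a), we may choose $J$ and $\varepsilon$ so that

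$$C_ne^\ell/n\le n^{-\eta_c/2}U^{-2s}. \tag{6.6}$$

The characteristic function $\Phi$ of $\mathbf Y_k$ satisfies

$$\log\Phi(\theta)=-\frac{\sigma^2}2Q(\theta)-i\theta\cdot\mu+\int(e^{i\theta\cdot y}-1)\,\Lambda(dy).$$

The polynomial terms see only $H_x$ and its derivatives at the origin. Lemma 3.1 b) therefore gives

$$\Big\|\int\check H_\cdot\log\Phi-P_mf\Big\|_K=o(U^{-s}). \tag{6.7}$$

Put $\delta_n=\Phi_n/\Phi-1$ and $\Omega_n=\{\sup_{\mathcal E}|\delta_n|\le1/2\}$. On $\mathcal E$ we have $|\theta|\lesssim U$ and $|\Phi|\gtrsim e^{-\ell/2}\gtrsim n^{-1/2+\eta_c/4}$. By Markov's inequality, $\Phi_n$ is $n$-Lipschitz outside an event of probability $O(1/n)$. We apply Hoeffding's inequality to $2J+3$ subsamples of independent variables, at the points of an $n^{-2}$-net of $\mathcal E$. This yields $\mathbb P(\Omega_n^c)=O(1/n)=o(U^{-2s})$. As $\|f_n\|_K$ is bounded, $\Omega_n^c$ can be neglected.

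On $\Omega_n$, we have $\log\Phi_n-\log\Phi=\delta_n+O(|\delta_n|^2)$. Since $\mathbb E|\Phi_n-\Phi|^4\lesssim n^{-2}$,

$$\mathbb E\Big(\int|\check H_x||\delta_n|^2\Big)^2\lessapprox(C_ne^\ell/n)^2.$$

The linear term $\int\check H_x\delta_n$ is the centered empirical mean of the variables $\tilde G_x(\mathbf Y_k)$, where $\tilde G_x(y)=\int e^{i\theta\cdot y}\check H_x/\Phi\,d\theta$. Expanding the jump factor of $1/\Phi$ in its exponential series gives

$$|\tilde G_x(y)|\le e^{2|\Lambda|}\,\mathbb E|G_x(y+\mu+\mathbf N')|.$$

By finite dependence and Lemma 3.1 c), the integrated variance of the linear term is $\lessapprox C_ne^\ell/n$.

By (6.6), both stochastic terms contribute $o(U^{-2s})$. Together with (3.1) and (6.7), this bounds the maximal risk by $(1+o(1))R((1-\varepsilon)cU_*)^{-2s}$. We let $\varepsilon\to0$ and then $c\to1$. ∎

### 6.4. Proof of the lower bounds in Theorems 4.1 and 4.2

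Take $\sigma=\sigma_0$ and $U=cU_*$ with $c>1$.

**Step 1: reduction.** We follow Assouad's method [16]. Let $\phi$ be Meyer's scaling function [11]: it is real and Schwartz, its integer translates are orthonormal, and its spectrum lies in $[-5,5]$. Fix a nondegenerate compact interval $K'$ in the interior of $K$. For the $N\asymp U$ integers $j\in\varepsilon UK'$, set

$$g_j(z)=\sqrt{2\varepsilon U}\,\phi(\varepsilon Uz-j)\cos((1+5\varepsilon)Uz).$$

These functions are orthonormal, with spectrum in $\{U\le|u|\le(1+10\varepsilon)U\}$.

Let $f_0=c_0(1+z^2)^{-r}$. We take $c_0>0$ so small that the two integrals defining $\mathcal C$ are at most $A/2$ and $\varepsilon^2R$ for $f_0$. Put

$$f_\vartheta=f_0+\sum_j\vartheta_jg_j,\qquad|\vartheta_j|\le\alpha,\qquad N\alpha^2=(1-\varepsilon)^2R\,((1+10\varepsilon)U)^{-2s}.$$

Then $\alpha^2\asymp U^{-2s-1}$ and $|f_\vartheta-f_0|\lesssim U^{-s}f_0$. Hence $f_\vartheta\ge f_0/2$ and $f_\vartheta\in\mathcal C$ for large $n$. Also, $f_\vartheta-f_0$ is $O(U^{-\infty})$ in $L^2(\mathbb R\setminus K)$.

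Suppose we know that, uniformly in $j$, $\vartheta$ and statistics $F$ with $|F|\le1$,

$$\alpha\,|\partial_{\vartheta_j}\mathbb E_\vartheta F|\to0. \tag{6.8}$$

Then neighbouring vertices of $\{\pm\alpha\}^N$ give laws at total variation distance $o(1)$. Extend any estimator by $f_0$ outside $K$. Bessel's inequality and $(t-\alpha)^2+(t+\alpha)^2\ge2\alpha^2$ show that its average risk over the vertices is at least $(1-o(1))N\alpha^2$. Letting $\varepsilon\to0$ and $c\to1$ gives the lower bounds.

To prove (6.8), write $f=f_\vartheta$ and $g=g_j$. Let $F^{t,z}$ be the value of $F$ after a jump of size $z$ is added at time $t$, and set

$$I(\Gamma)=\int_0^T\!\!\int\mathbb E[F^{t,z}-F]\,\Gamma(t,z)\,dz\,dt.$$

Since $\int zg=0$, the compensator of $L$ does not depend on $\vartheta$. Differentiating the Poisson law gives $\partial_{\vartheta_j}\mathbb E_\vartheta F=I(g)$. Clearly $|I(\Gamma)|\le2\|\Gamma\|_1$, so the first and last $J$ cells contribute $O(1)$. As $\alpha\to0$, we need only consider the other cells, which we call *inner*.

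**Step 2: hiding a jump in the Brownian motion.**

**Lemma 6.1.** *Describe the jumps in inner cells by a label $\iota$, which determines the cell, and a vector $y$, with intensity $d\iota\,\lambda_\iota(y)dy$. Suppose that adding the jump $(\iota,y)$ changes the observations in the same way as adding $\int_0^\cdot y\cdot h_\iota(t)\,dt$ to $\sigma W$. Here $h_\iota$ is supported in $[0,T]$, within $J$ cells of the cell of $\iota$, and has an invertible Gram matrix $\mathcal G_\iota$. Let $\varphi_\iota$ be the density of $\mathcal N(0,\sigma^2\mathcal G_\iota^{-1})$. If $\Gamma\,dz\,dt=d\iota\,\gamma_\iota(y)dy$, then*

$$I(\Gamma)^2\lesssim\int d\iota\int\frac{(\gamma_\iota*\varphi_\iota)^2}{\lambda_\iota*\varphi_\iota}.$$

*Proof.* The vector $\eta_\iota=\sigma\mathcal G_\iota^{-1}\int h_\iota\,dW$ has density $\varphi_\iota$ and is independent of $\sigma W-\int_0^\cdot\eta_\iota\cdot h_\iota$. Hence $\mathbb E[F^{\iota,y}\mid\eta_\iota]=\Psi_\iota(y+\eta_\iota)$ for some function $\Psi_\iota$. Set

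$$r_\iota=\frac{\gamma_\iota*\varphi_\iota}{\lambda_\iota*\varphi_\iota},\qquad S=\sum_{\text{jumps }(\iota,y)}r_\iota(y+\eta_\iota).$$

Mecke's formula gives

$$\mathbb E[FS]=\int d\iota\int\Psi_\iota\,r_\iota\,(\lambda_\iota*\varphi_\iota)=\int d\iota\int\mathbb E[F^{\iota,y}]\,\gamma_\iota(y)\,dy.$$

Applying this also to $F=1$, we obtain $I(\Gamma)=\operatorname{Cov}(F,S)$, whence $I(\Gamma)^2\le\operatorname{Var}S$. The contributions $S_k$ of the cells to $S$ are $(2J+1)$-dependent. Given $W$, each is a Poisson sum of total intensity at most $A\Delta$. Thus

$$\mathbb ES_k^2\le(1+A\Delta)\int_{\text{cell }k}d\iota\int r_\iota^2\,(\lambda_\iota*\varphi_\iota),$$

and we sum over $k$. ∎

For positions, the $h_\iota$ are built from local dual functions. Restrict $\Theta_k/(\Delta\kappa)$ to $[(k-J)\Delta,(k+J)\Delta]$. This alters only its inner products with $\psi_{k\pm J}$, by $O(3^{-J})$. On each of the two extreme cells, we restore the inner product by adding a combination of $w$ and $1-w$ that is orthogonal there to $\psi_{k\pm(J-1)}$. We obtain functions $\psi_k^*$ with the same support and

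$$\langle\psi_k^*,\psi_j\rangle=\mathbb 1_{j=k},\qquad\langle\psi_k^*,\psi_j^*\rangle=\frac{(-q)^{|j-k|}+O(3^{-J})}{\Delta\kappa}, \tag{6.9}$$

with a constant independent of $J$. By Proposition 2.1 a), a jump $z$ at $t=(k+u)\Delta$ acts on the positions like the shift with derivative $z((1-w)\psi_k^*+w\psi_{k+1}^*)$, where $w=w(u)$.

**Step 3: the jump time as label.** Take $\iota=t$ and $y=z$. We use

$$h_t=(1-w)\psi_k^*+w\psi^*_{k+1}\ \text{ for positions},\qquad h_t=\frac{\psi_k^V(t)}{\Delta\kappa_V}\psi_k^V\ \text{ for velocities}.$$

The variance $v=\sigma^2/\|h_t\|_2^2$ is $O(\Delta)$. For positions it is at least $\sigma^2\Delta\kappa(1-O(3^{-J}))$, by (6.9) and convexity of the norm. For velocities it is at least $\sigma^2\Delta\kappa_V$.

We have $f*\varphi_t\gtrsim(1+z^2)^{-r}$ and $\|z^ig\|_2\lesssim1$. Plancherel's identity gives

$$\int\frac{(g*\varphi_t)^2}{f*\varphi_t}\lesssim\sum_{i\le r}\big\|\partial_u^i\big(\hat g(u)e^{-vu^2/2}\big)\big\|_2^2\le n^{o(1)}e^{-vU^2}.$$

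So, for any weight $0\le\omega(t)\le1$ on the inner cells, and with $\kappa'=\kappa$ or $\kappa_V$,

$$\alpha^2I(\omega g)^2\lessapprox U^{-2s-1}\exp(-\sigma_0^2\kappa'\Delta U^2)\int\omega(t)\,dt. \tag{6.10}$$

Take $\omega=1$. For velocities the right side is at most $1/\Pi_V$. For positions it is at most $U/\Pi_g$, and $U=n^{o(1)}$ under A4. By (6.1), this proves (6.8) in all cases except positions under A3.

**Step 4: the cell as label.** In the remaining case, let $\varepsilon_n=n^\varepsilon/U$, which tends to $0$ for small $\varepsilon$. Choose two smooth cut-offs with values in $[0,1]$:

- $\beta_n$ equals $1$ on $[2\varepsilon_n,1-2\varepsilon_n]$, vanishes outside $[\varepsilon_n,1-\varepsilon_n]$, and satisfies $|\beta_n^{(i)}|\lesssim\varepsilon_n^{-i}$;
- $\beta_0$ equals $1$ on $K$ and has compact support in $(0,\infty)$.

We split

$$g=(1-\beta_n(w))g+\beta_n(w)(1-\beta_0(z))g+\beta_n(w)\beta_0(z)g=:\Gamma_1+\Gamma_2+\Gamma_3.$$

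By (6.10) with $\int\omega\lesssim T\varepsilon_n$, we have $\alpha^2I(\Gamma_1)^2\lessapprox1/\Pi_g$. Next, $\|\Gamma_2\|_1=O(U^{-\infty})$, because $T$ is at most a power of $U$.

For $\Gamma_3$, we take the cell $k$ as label, with weight $\Delta$. We set $y=(z,z')=(z,zw)$ and $h_k=(\psi_k^*,\psi_{k+1}^*-\psi_k^*)$. By (6.9),

$$\Delta\kappa\,\mathcal G_k=\begin{pmatrix}1&-(1+q)\\-(1+q)&2(1+q)\end{pmatrix}+O(3^{-J}).$$

Hence $\Sigma=\sigma^2\mathcal G_k^{-1}$ has eigenvalues of order $\Delta$, and $\Sigma_{11}=\sigma^2\Delta(1+\kappa+O(3^{-J}))$. The densities in Lemma 6.1 are

$$\lambda=\frac{f(z)\rho(z'/z)}{|z|}\mathbb 1_{0<z'/z<1},\qquad\gamma=g(z)\,\Upsilon(z,z'),\qquad\Upsilon=\frac{\beta_0(z)\,(\beta_n\rho)(z'/z)}z.$$

We have $|\hat\Upsilon(\xi)|\lesssim(1+\varepsilon_n|\xi|)^{-M}$ for every $M$. Thus $\hat\gamma$ has $L^2$-norm $O(U^{-\infty})$ outside the $\varepsilon U$-neighbourhood of $\operatorname{supp}\hat g\times\{0\}$. Inside this neighbourhood, $\xi^\top\Sigma\xi\ge(1-O(\varepsilon))\Sigma_{11}U^2$, with a constant independent of $\varepsilon$. As $\|\gamma\|_2\lesssim1$, we conclude that

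$$\|\gamma*\varphi_k\|_2^2\lessapprox\exp(-\sigma_0^2(1+\kappa)\Delta U^2).$$

Let $\mathcal O$ be the $c_1\varepsilon_n$-neighbourhood of $\operatorname{supp}\Upsilon$, with $c_1>0$ small. Since $\varepsilon_n/\sqrt\Delta\ge n^{\varepsilon/2}$, we have $\lambda*\varphi_k\gtrsim1$ on $\mathcal O$. Outside $\mathcal O$, the Cauchy–Schwarz inequality gives

$$\int_{\mathcal O^c}\frac{(\gamma*\varphi_k)^2}{\lambda*\varphi_k}\le\int_{\mathcal O^c}\frac{\gamma^2}\lambda*\varphi_k\lesssim\mathbb P(|\eta_k|\ge c_1\varepsilon_n)=O(U^{-\infty}).$$

Lemma 6.1 now yields $\alpha^2I(\Gamma_3)^2\lessapprox1/\Pi_c$. By (6.1), both $\Pi_c$ and $\Pi_g$ are at least $n^{\eta_c}$, and (6.8) follows. ∎

### 6.5. Proof of Theorem 4.3

The lower bounds follow from Section 6.4, as $\mathcal B$ contains $b(v)=-v$. For the upper bounds, we use the windows and test functions defined for $a=0$, with $U$, $J$ and $\varepsilon$ as in Section 6.3. We estimate $f(x)$ by the average of the $G_x(\mathbf Y_k)$.

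**Size of $e^\ell$.** The cell family is used only if $e^{\sigma_0^2\Delta U^2}\le U$, and then $e^\ell\lessapprox\Delta^{-p_0}$. By (6.6), $e^\ell\le\Delta^{1/2-p}$ for the grid family and $e^\ell\le\Delta^{-p}$ for velocities. In every case, our assumptions give

$$e^\ell\le\Delta^{-p'}\quad\text{for some }p'<2-s. \tag{6.11}$$

In particular, $|G_x|+|H_x|\le\Delta^{-4}$ eventually.

**Multiple jumps.** By (2.1) and Young's inequality, the event of at most one jump contributes $O(1)$ to $\|\mathbb E\mathcal H_\cdot(\mathbf N)\|_K$. By Mecke's formula, the remaining part of $\mathbb E\mathcal H_x(\mathbf N)$ is at most

$$\iint\mathbb E\big[\mathcal H_x(\mathbf N+z\boldsymbol\psi(t));\text{ at least one jump}\big]f(z)\,dz\,dt,$$

where $t$ runs over the window. By Schur's test, the kernel $(1+U|y+z\boldsymbol\psi(t)-xe(w)|)^{-M}$ has norm $O(U^{-1}|\boldsymbol\psi(t)|^{-1/2})$ from $L^2(dz)$ to $L^2(dx)$, uniformly in $y$ and $w$. The same holds for the velocity kernel. Since $\int|\boldsymbol\psi|^{-1/2}dt\lesssim\Delta$, this part is $O(\Delta U)$ in $L^2(K)$. As $s<1$, we have $\Delta U=o(U^{-s})$. With Lemma 3.1 b), this gives

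$$\|\mathbb E\mathcal H_\cdot(\mathbf N)\|_K\lesssim1,\qquad\|\mathbb EH_\cdot(\mathbf N)-P_mf\|_K=o(U^{-s}). \tag{6.12}$$

**Truncation.** The generator of $V$ maps $v^r$ to a function bounded above by $C-v^r/C$. Hence $\sup_t\mathbb EV_t^r$ is bounded uniformly over $\mathcal C\times\mathcal B$. Let $t_k$ be the left end of the $k$-th window, let $z_i$ be the jumps in this window, and put

$$\mathcal A_k=\Big\{|V_{t_k}|+\sum_i|z_i|\le\Delta^{-\delta}\Big\},\qquad\delta=\frac{1-s}4.$$

Then $\mathbb P(\mathcal A_k^c)\lesssim\Delta^{r\delta}\le\Delta^{10}$. Multiplying $G_x(\mathbf Y_k)$ or $H_x(\mathbf N)$ by $\mathbb 1_{\mathcal A_k}$ therefore changes it by $O(\Delta)$ in $L^2(\mathbb P)$.

**Effect of the drift.** Since $\bar V_k-\bar V_{k-1}=\int\psi_k\,dV$, we can write

$$\mathbf Y_k=\mathbf B+\mathbf N+\mathbf D,\qquad\mathbf D=\int\boldsymbol\psi(t-k\Delta)\Big(b(V_t)-\int zf(z)\,dz\Big)dt.$$

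The same decomposition holds for velocities. Let $\mathbf D^\circ$ be the corresponding integral along the solution that starts from $V_{t_k}$ at time $t_k$, with the same jumps and no Brownian part. Gronwall's lemma gives $|\mathbf D^\circ|\lesssim\Delta^{1-\delta}$ on $\mathcal A_k$. It also gives $|\mathbf D-\mathbf D^\circ|\lesssim\Delta W^*$, where $W^*$ is the oscillation of $W$ on the window.

The Brownian increments on the window are independent of $\mathbf N$, $\mathbf D^\circ$, $\mathcal A_k$ and the past $\mathscr F_{t_k}$. Integrating them out turns $G_x(\mathbf B+\mathbf N+\mathbf D^\circ)$ into $H_x(\mathbf N+\mathbf D^\circ)$. By (6.3) and (6.4),

$$\Big|\mathbb E\big[(G_x(\mathbf Y_k)-H_x(\mathbf N))\mathbb 1_{\mathcal A_k}\,\big|\,\mathscr F_{t_k}\big]\Big|\lessapprox\big(U\Delta^{1-\delta}+U\Delta^{3/2}e^{\ell/2}\big)\,\mathbb E\mathcal H_x(\mathbf N).$$

By (6.11), the factor in parentheses is at most $n^{o(1)}(\Delta^{1/2-\delta}+\Delta^{1-p'/2})$, which is smaller than $U^{-s}$ by a power of $n$. In view of (6.12), the conditional means $\mathbb E[G_\cdot(\mathbf Y_k)\mid\mathscr F_{t_k}]$ equal $P_mf+o(U^{-s})$ in $L^2(\mathbb P\otimes dx)$, uniformly in $k$.

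**Variance.** Once their conditional means are subtracted, the variables $G_x(\mathbf Y_k)\mathbb 1_{\mathcal A_k}$ are orthogonal at lags greater than $2J+2$. By (6.3)–(6.5), the integrated second moment of their average is $\lessapprox C_ne^\ell/n$, hence $o(U^{-2s})$ by (6.6). We conclude with (3.1), as in Section 6.3. ∎
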